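# Gap Theorems for the Size of Abstractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a μ-calculus formula. How many abstract states are needed, in the worst case, to prove it on a Kripke Structure with $n$ states? We show that this number cannot be unbounded and yet grow arbitrarily slowly. For Generalised Kripke Modal Transition Systems it is bounded or linear under thorough semantics, and bounded or $n^{\Omega(1)}$ under the standard inductive semantics. For Kripke Modal Transition Systems, which have no hypertransitions, it is bounded or $\Omega(\log n/\log\log n)$. If the concrete structures have one initial state, the latter threshold becomes $\log\log n/\log\log\log n$. Under inductive semantics, a single formula attains both thresholds. Under thorough semantics the two lower bounds persist and we exhibit logarithmic growth for one initial state, but we do not determine the optimal thresholds.

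## 1 Introduction

The purpose of abstraction in model checking is to replace a large system by a small one on which a given property can still be proved. For branching-time properties, the usual abstract models are *Kripke Modal Transition Systems* (KMTSs) [9] and their extension with must hypertransitions, *Generalised KMTSs* (GTSs) [14]. A formula is evaluated on them either by the *standard inductive semantics* or by the *thorough semantics* [5], which quantifies over all concretisations.

Neither formalism is complete: some true properties of infinite systems have no finite abstraction. Gazda and Willemse [7] compared the two formalisms and studied the formulae for which GTSs are complete. As a tool they introduced $\mathbf{minmodel}(\varphi,K)$, the size of a smallest abstraction of $K$ that proves $\varphi$. They showed that its supremum over all $K$ is infinite when $\varphi$ needs a least fixpoint.

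For finite systems, an infinite supremum says little. A finite system is its own abstraction, and what matters is how far it can be compressed. If abstractions of size $\log^* n$ sufficed for all systems with $n$ states, incompleteness would be harmless. This leads to our question:

> When a formalism is incomplete for a formula, how slowly can the size of the smallest abstraction grow with the size of the system?

The following table gives the worst-case growth for a fixed formula for which the formalism is incomplete.

| Formalism | One initial state | Any set of initial states | Optimality |
|---|---|---|---|
| GTS, thorough | $\Theta(n)$ | $\Theta(n)$ | exact |
| GTS, inductive | $n^{\Omega(1)}$ | $n^{\Omega(1)}$ | the exponent can be arbitrarily small |
| KMTS, inductive | $\Omega\big(\frac{\log\log n}{\log\log\log n}\big)$ | $\Omega\big(\frac{\log n}{\log\log n}\big)$ | one formula attains both |
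| KMTS, thorough | $\Omega\big(\frac{\log\log n}{\log\log\log n}\big)$ | $\Omega\big(\frac{\log n}{\log\log n}\big)$ | open; polylogarithmic growth occurs |

The third row is our main result. Its lower bounds come from counting small KMTSs and applying a subset construction, and one might expect them to be far from the truth. We show that both steps are unavoidable. There is a formula for which KMTSs are incomplete, although the smallest model with one initial state that defeats all KMTSs with $m$ states has $2^{2^{\Theta(m\log m)}}$ states.

**Related work.** Dams and Namjoshi [6] showed that modal transition systems are incomplete and gave a complete framework. De Alfaro, Godefroid and Jagadeesan [1] proved that hypertransitions give completeness for formulae without least fixpoints. These results, like those of [7], concern the existence of a finite abstraction. We know of no earlier work on its growth rate.

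Gap theorems are known for other size measures, such as the automaticity of languages [13] and certificate size in local certification [4]. Our lower bounds for KMTSs follow a pattern also used in [4]: collect all small proofs, complement, and take a small witness. Proposition 3 transfers a construction of Simon [15] to our setting. Lemma 2 is an instance of the semantic minimisation of Godefroid and Huth [8]. The view of an abstraction as a finite population of tokens, all of which an opponent must eliminate, was suggested by the population games of Bertrand *et al.* [3].

**Outline.** Section 2 defines the size functions and provides two tools. Section 3 treats GTSs. Section 4 contains the lower bounds for KMTSs, the formula that attains them, and an example for thorough semantics. Section 5 lists open problems.

## 2 Preliminaries

We use the setting of [7], over a finite set $\mathsf{AP}$ of propositions. In a Kripke Structure $K=\langle S,S^0,R,L\rangle$, the label $L(v)$ contains exactly one of $p,\neg p$ for each $p\in\mathsf{AP}$. States without successors are allowed. We write $K\models\varphi$ if all initial states satisfy $\varphi$.

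Formulae of the μ-calculus are closed and in positive form, and each variable is bound once. A formula is *μ-free* if it has no least fixpoint, and *box-free* if it has no $\Box$. Logarithms are binary. Constants in asymptotic notation may depend on the formula.

**Definition 1.** A *GTS* is a tuple $M=\langle S,S^0,R^+,R^-,L\rangle$, where $S$ is finite and $S^0\subseteq S$. It has may transitions $R^-\subseteq S\times S$ and must hypertransitions $R^+\subseteq S\times 2^S$, such that $s\,R^+A$ implies $s\,R^-t$ for all $t\in A$. Each $L(s)$ is a consistent set of literals. It is a *KMTS* if all targets $A$ are singletons. We put $|M|=|S|$.

**Definition 2.** A relation $H$ between the states of $K$ and those of $M$ is a *mixed simulation* if $v\,H\,s$ implies:

- (label) $L(s)\subseteq L(v)$;
- (may) every successor of $v$ is related to some may successor of $s$;
- (must) whenever $s\,R^+A$, some successor of $v$ is related to a member of $A$.

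We say that $v$ *refines* $s$, written $v\le s$, if some mixed simulation relates them. We write $K\le M$, and say that $M$ *abstracts* $K$, if each initial state of $K$ refines an initial state of $M$.

Let $\le_0$ be the total relation, and let $v\le_{i+1}s$ if the three clauses hold with successors related by $\le_i$. For finite $K$ these relations decrease, and they equal $\le$ from $i=|K|\cdot|M|$ on.

In the standard inductive semantics (SIS), a literal holds in $s$ if it belongs to $L(s)$. The formula $\Box\psi$ holds if $\psi$ holds in all may successors. The formula $\lozenge\psi$ holds if $\psi$ holds throughout some $A$ with $s\,R^+A$. The other connectives are interpreted as usual.

We say that $M$ *proves* $\varphi$ under SIS if $\varphi$ holds in all its initial states. It proves $\varphi$ under thorough semantics if every state of a Kripke Structure that refines an initial state of $M$ satisfies $\varphi$. We write $\mathbf{GTS}$ and $\mathbf{KMTS}$ for the formalisms with SIS, and $\mathbf{GTS}^t$ and $\mathbf{KMTS}^t$ for those with thorough semantics.

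We use four standard facts.

1. SIS is sound: if $v\le s$ and $\varphi$ holds in $s$, then $v\models\varphi$.
2. For every state $s$ of a GTS, the property of refining $s$ is expressed by a μ-free formula (see, e.g., [2]).
3. Every satisfiable formula has a finite model [12].
4. Let the *type* $\mathrm{tp}(v)$ be the set of formulae in the Fischer–Ladner closure of $\varphi$ that hold in $v$. It is determined by the label $\lambda$ of $v$ and the set $\Theta$ of types of its successors. We denote it by $\mathrm{tp}(\lambda,\Theta)$.

Only types realised in finite structures are considered. We fix a finite structure $K_\varphi$ that has a state $r_\tau$ of each such type $\tau$.

### 2.1 The size functions

**Definition 3.** Let $\mathcal F$ be one of the four formalisms. For finite $K\models\varphi$, let $\mathbf{minmodel}_{\mathcal F}(\varphi,K)$ be the least size of a model of $\mathcal F$ that abstracts $K$ and proves $\varphi$. Put
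$$\mathbf{size}_{\mathcal F}(\varphi,n)=\max\{\mathbf{minmodel}_{\mathcal F}(\varphi,K)\mid K\models\varphi,\ |K|\le n\},$$
with $\max\emptyset=0$. The function $\mathbf{size}^1_{\mathcal F}$ is defined in the same way, over structures with one initial state.

In [7], $\mathbf{minmodel}$ is set to $\infty$ whenever $\mathcal F$ is incomplete for $\varphi$; we retain its actual value. Both size functions are nondecreasing, and $\mathbf{size}^1\le\mathbf{size}\le n$. Passing from KMTSs to GTSs, or from SIS to thorough semantics, cannot increase them.

**Proposition 1.** The following are equivalent:

1. $\mathbf{size}^1_{\mathcal F}(\varphi,\cdot)$ is bounded;
2. $\mathbf{size}_{\mathcal F}(\varphi,\cdot)$ is bounded;
3. one model of $\mathcal F$ proves $\varphi$ and abstracts every Kripke Structure, finite or not, that satisfies $\varphi$.

**Proof.** Clearly (3) implies (2), and (2) implies (1). Suppose that $m$ is a bound in (1). Let $M$ be the disjoint union of the finitely many models with at most $m$ states that prove $\varphi$. Let $\chi$ express that a state refines an initial state of $M$. Then $\varphi\wedge\neg\chi$ has no finite model, so it has no model. ∎

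In this case we call $\mathcal F$ *complete for* $\varphi$. For satisfiable $\varphi$, this is completeness over the class of all Kripke Structures, with arbitrary sets of initial states, as studied in [7]. Indeed, (3) implies that notion, and that notion yields (2) when applied to the disjoint union of all finite models of $\varphi$.

### 2.2 Certificates

Let $X_1,\dots,X_d$ be the variables of $\varphi$, numbered so that enclosing binders come first. Let $\psi_i$ be the body of the binder of $X_i$. Let $\mathcal R_m$ be $\{0,\dots,m\}^d$ in lexicographic order, with a greatest element $\infty$ added.

For $r\in\mathcal R_m$ we define $\mathrm{next}_i(r)$ as follows. If $X_i$ is a μ-variable, it is the least vector whose first $i$ entries are lexicographically greater than those of $r$. If $X_i$ is a ν-variable, it is the least vector whose first $i-1$ entries are lexicographically at least those of $r$. It is $\infty$ if $r=\infty$ or there is no such vector. The map $\mathrm{next}_i$ is monotone.

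**Definition 4.** An *$m$-certificate* on a GTS assigns to each state $s$ a map $h_s$ from the subformulae of $\varphi$ to $\mathcal R_m$. It must have $h_s(\psi)=\infty$ if $\psi$ is $\bot$ or a literal outside $L(s)$, and
$$\begin{aligned}
h_s(\psi\wedge\psi')&\ge\max(h_s(\psi),h_s(\psi')), & h_s(\psi\vee\psi')&\ge\min(h_s(\psi),h_s(\psi')),\\
h_s(\Box\psi)&\ge\max_{sR^-t}h_t(\psi), & h_s(\lozenge\psi)&\ge\min_{sR^+A}\ \max_{t\in A}h_t(\psi),\\
h_s(\sigma X_i.\psi_i)&\ge h_s(\psi_i), & h_s(X_i)&\ge\mathrm{next}_i(h_s(\psi_i)).
\end{aligned}$$
An empty maximum is the zero vector, and an empty minimum is $\infty$. A finite Kripke Structure is treated as a KMTS whose may and must transitions coincide.

The next statement is Jurdziński's theorem on small progress measures [10], applied to the evaluation game of $\varphi$.

**Proposition 2.** If $h$ is a certificate and $h_s(\varphi)\ne\infty$, then $\varphi$ holds in $s$ under SIS. If $|M|\le m$, then $M$ has an $m$-certificate with $h_s(\varphi)\neq\infty$ for every $s$ in which $\varphi$ holds.

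### 2.3 Shrinking a model

Let $\Lambda$ be a finite partial order with least element $0$. An *evaluator* over $\Lambda$ is a map $F$ that sends a label and a subset of $\Lambda$ to an element of $\Lambda$. We require that
$$F(\lambda,\{x_w\mid w\in W\})\le F(\lambda,\{y_w\mid w\in W\})\quad\text{whenever } x_w\le y_w\text{ for all }w\in W.$$
On a finite Kripke Structure, put $\mathrm{val}_0(v)=0$ and $\mathrm{val}_{i+1}(v)=F(L(v),\{\mathrm{val}_i(w)\mid v\,R\,w\})$. This sequence is nondecreasing. Its limit is $\mathrm{val}(v)$.

**Lemma 1.** For each $\varphi$ there is a constant $c$ with the following property. Given an evaluator over $\Lambda$ and a state $v\models\varphi$ of a finite structure, there is a structure with at most $c|\Lambda|$ states that has a state $v'\models\varphi$ with $\mathrm{val}(v')\ge\mathrm{val}(v)$.

**Proof.** Consider all pairs $(\mathrm{tp}(u),\mathrm{val}_i(u))$ arising in the given structure. Identify a pair $(\tau,0)$ with the state $r_\tau$ of $K_\varphi$, and add every other pair to $K_\varphi$ as a new state. For a new state, choose $u$ and $i$ that produce it, with $i$ minimal. Give it the label $L(u)$ and the successors $(\mathrm{tp}(w),\mathrm{val}_{i-1}(w))$, for $u\,R\,w$.

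By induction on this minimal $i$, the state $(\tau,x)$ has type $\tau$ and value at least $x$. The step uses Fact 4 for the type and monotonicity for the value. Take $v'=(\mathrm{tp}(v),\mathrm{val}(v))$. ∎

## 3 On the Size of GTS Abstractions

### 3.1 Thorough semantics

Our first theorem supplies the rate behind the infinite supremum of [7].

**Theorem 1.** If $\varphi$ is equivalent on Kripke Structures to a μ-free formula, then $\mathbf{GTS}^t$ is complete for $\varphi$. Otherwise, both size functions of $\varphi$ are $\Theta(n)$, in each of the four formalisms.

**Proof.** The first claim follows from the completeness of GTSs for μ-free formulae [1]. For the second, it suffices to bound $\mathbf{size}^1_{\mathbf{GTS}^t}$ from below.

Define a GTS $G$ whose states are the pairs $g=(\lambda,\Theta)$ of a label and a set of types. Such a state is labelled $\lambda$, and it is initial if $\varphi\in\mathrm{tp}(g)$. It has may transitions to all $g'$ with $\mathrm{tp}(g')\in\Theta$. For each $\tau\in\Theta$, it has a must hypertransition to $\{g'\mid\mathrm{tp}(g')=\tau\}$. Then $G$ abstracts every finite model of $\varphi$.

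The formula $\varphi$ is not equivalent to the μ-free formula describing the initial states of $G$. By Fact 3, there is therefore a finite structure with a state $u_0\not\models\varphi$ that refines an initial state $g_0$.

Let $J$ consist of the pairs $(u,g)$ with $u\le g$. It takes its labels from $u$, and has a transition $(u,g)\to(u',g')$ whenever $u\,R\,u'$ and $g\,R^-g'$. The first projection is a bisimulation, so $j_0=(u_0,g_0)$ does not satisfy $\varphi$. For $j=(u,g)$ write $\tau(j)=\mathrm{tp}(g)$. If $g=(\lambda,\Theta)$, the may and must transitions of $g$ ensure that $\{\tau(j')\mid j\to j'\}=\Theta$.

We now unroll $J$. For $k\ge1$, add to $K_\varphi$ the states $(j,i)$ with $1\le i\le k$, and let $(j,0)$ denote $r_{\tau(j)}$. For $i\geq 1$, the state $(j,i)$ has the label of $j$ and the successors $(j',i-1)$, for $j\to j'$. By induction, $(j,i)$ has type $\tau(j)$. With initial state $(j_0,k)$, we obtain a model $K_k$ of $\varphi$ with $k|J|+|K_\varphi|$ states.

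Suppose that $M$ proves $\varphi$ and $(j_0,k)$ refines its initial state $s_0$. Another induction shows that $(j,i)\le s$ implies $j\le_i s$. If $k\ge|J|\cdot|M|$, this gives $j_0\le s_0$, contradicting $j_0\not\models\varphi$. Hence $|M|>k/|J|$. ∎

### 3.2 Inductive semantics

**Theorem 2.** If $\mathbf{GTS}$ is not complete for $\varphi$, then $\mathbf{size}^1_{\mathbf{GTS}}(\varphi,n)=\Omega(n^\varepsilon)$ for some $\varepsilon>0$ depending on $\varphi$.

**Proof.** Fix $m$. Let $\Lambda$ be the set of maps from subformulae to $\mathcal R_m$, ordered pointwise. Its size is polynomial in $m$.

Let $F(\lambda,\mathcal U)$ be the least map that satisfies Definition 4 at a concrete state with label $\lambda$ whose successors carry the maps in $\mathcal U$. All right-hand sides in that definition are monotone, so this least map exists and $F$ is an evaluator. On a finite structure, $\mathrm{val}$ is then the least $m$-certificate. We make two observations.

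*(a) If $\mathrm{val}(v)(\varphi)\ne\infty$, then $v$ has an abstraction with at most $2^{|\mathsf{AP}|}|\Lambda|$ states that proves $\varphi$.*

Take as states the pairs $(L(u),\mathrm{val}(u))$, and as may transitions the images of the concrete transitions. For each state $(\lambda,g)$ and each $\lozenge\psi$ with $g(\lozenge\psi)\ne\infty$, add a must hypertransition to the set of may successors $(\lambda',g')$ with $g'(\psi)\le g(\lozenge\psi)$. The quotient map is a mixed simulation, and the second components form a certificate. Now apply Proposition 2.

*(b) If $v$ has an abstraction with at most $m$ states that proves $\varphi$, then $\mathrm{val}(v)(\varphi)\ne\infty$.*

Take the $m$-certificate $h$ from Proposition 2 and put $h'_u(\psi)=\min\{h_s(\psi)\mid u\le s\}$. Each condition on a finite value $h'_u(\psi)$ follows from the same condition at a state $s$ attaining the minimum, together with Definition 2. So $h'$ is an $m$-certificate, and $h'_v(\varphi)\ne\infty$.

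Since $\mathbf{size}^1$ is unbounded, (a) yields a state $v\models\varphi$ of a finite structure with $\mathrm{val}(v)(\varphi)=\infty$. By Lemma 1, we may assume that this structure has at most $c|\Lambda|$ states. By (b), $\mathbf{size}^1_{\mathbf{GTS}}(\varphi,c|\Lambda|)>m$. ∎

The exponent cannot be chosen independently of the formula. To see this, we use Simon's idea [15] of counting inside one freely chosen block of a nested word.

**Proposition 3.** For each integer $p\ge1$ there is a formula whose two size functions in $\mathbf{GTS}$ are $\Theta(n^{1/p})$.

**Proof.** Let $\ell_1,\dots,\ell_p$ be conjunctions of literals that partition the labels. We read a label satisfying $\ell_i$ as the letter $i$. Put
$$C_i=\mu Y.\nu X.\Big(\Box\bot\vee\bigvee_{j>i}\ell_j\vee(\ell_i\wedge\lozenge Y)\vee\bigvee_{j<i}(\ell_j\wedge\lozenge X)\Big),$$
$$\varphi=\bigvee_i\Big(C_i\vee\nu Z.\big(\lozenge Z\vee\bigvee_{j>i}(\ell_j\wedge\lozenge C_i)\big)\Big).$$
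The *$i$-blocks* of a word are the possibly empty pieces obtained by cutting it at all letters greater than $i$. Let $g(w)$ be the least number of occurrences of $i$ in an $i$-block of $w$, over all $i$ and all $i$-blocks.

By induction on $i$, if $g(w)\ge k$ then every $i$-block has length at least $(k+1)^i-1$. The words $w_0=\epsilon$ and $w_i=(w_{i-1}\,i)^kw_{i-1}$ satisfy $g(w_p)=k$ and $|w_p|=(k+1)^p-1$.

Let $\varphi^k$ result from replacing each $C_i$ by its $k$-th approximant. It holds in a state if and only if one of the following starts there: an infinite path, or a path to a deadlock whose non-final states spell a word $w$ with $g(w)<k$. So $\varphi^k$ holds everywhere in a structure with $n$ states, for $k=\lceil n^{1/p}\rceil$.

The formula $\varphi^k$ is given by a system of greatest fixpoint equations with $O(k)$ disjuncts of the forms $\Box\bot$, $\ell$, $\ell\wedge\lozenge X$ and $\lozenge X$. Omit those containing $\lozenge\bot$. Make each remaining disjunct a state, labelled by its literals, with a must hypertransition to the disjuncts of $X$ where applicable. Add an unlabelled state, and allow all may transitions except those leaving a disjunct $\Box\bot$. Each state satisfies its disjunct under SIS and is refined by all concrete states that satisfy it. This gives the upper bound.

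Conversely, a GTS with $m$ states that proves $\varphi$ also proves $\varphi^m$. If it abstracts the path spelling $w_p$, soundness gives $m>k$. ∎

## 4 On the Size of KMTS Abstractions

### 4.1 Lower bounds

We first reduce thorough semantics to SIS, following the idea of [8].

**Lemma 2.** Let $\varphi$ be equivalent on Kripke Structures to a μ-free formula. There is a formula $\varphi'$ that holds under SIS in a state $s$ of a KMTS if and only if every concrete state refining $s$ satisfies $\varphi$.

**Proof.** By Theorem 1 and Proposition 1, the states satisfying $\varphi$ are exactly those that refine an initial state of some fixed GTS $G$. A concrete state *avoids* a set $\Gamma$ of states of $G$ if it refines none of them.

A *plan* for $\Gamma$ consists of a concrete label $\lambda$ and, for each $g\in\Gamma$ with $L(g)\subseteq\lambda$, either a must hypertransition of $g$ or a mark on $g$. Let $\Delta$ be the union of the targets of the chosen hypertransitions. For marked $g$, let $\Delta_g$ consist of $\Delta$ and the may successors of $g$.

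By Definition 2, a state avoids $\Gamma$ if and only if there is a plan such that the state is labelled $\lambda$, all its successors avoid $\Delta$, and for each marked $g$ some successor avoids $\Delta_g$. Take the greatest solution of $X_\emptyset=\bot$ and
$$X_\Gamma=\bigwedge_{\text{plans for }\Gamma}\Big(\bigvee_{l\notin\lambda}l\ \vee\ \lozenge X_\Delta\ \vee\bigvee_{g\text{ marked}}\Box X_{\Delta_g}\Big)\qquad(\Gamma\ne\emptyset),$$
where $l$ ranges over literals. We claim that $s\notin X_\Gamma$ if and only if some state refining $s$ avoids $\Gamma$. For $\Gamma=\emptyset$ this is true, because every state of a KMTS has a concretisation.

From left to right, use induction on the stage at which $s$ leaves $X_\Gamma$. There is a plan with $L(s)\subseteq\lambda$ such that all must successors of $s$ have already left $X_\Delta$, and for each marked $g$ some may successor has left $X_{\Delta_g}$. Place a root labelled $\lambda$ above the states provided by the induction hypothesis. It refines $s$ and avoids $\Gamma$.

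Conversely, let $v\le s$ avoid $\Gamma$. By Facts 2 and 3, we may take $v$ in a finite structure. Use induction on $i$ such that $v\not\le_i g$ for all $g\in\Gamma$. If $i=0$, then $\Gamma=\emptyset$. Otherwise the violated clauses determine a plan, and by the induction hypothesis the corresponding conjunct does not hold in $s$.

Let $\varphi'$ be the formula for $X_\Gamma$, where $\Gamma$ is the set of initial states of $G$. ∎

**Theorem 3.** Let $\mathcal F$ be $\mathbf{KMTS}$ or $\mathbf{KMTS}^t$. If $\mathcal F$ is not complete for $\varphi$, then
$$\mathbf{size}_{\mathcal F}(\varphi,n)=\Omega\Big(\frac{\log n}{\log\log n}\Big)\qquad\text{and}\qquad\mathbf{size}^1_{\mathcal F}(\varphi,n)=\Omega\Big(\frac{\log\log n}{\log\log\log n}\Big).$$

**Proof.** For $\mathbf{KMTS}^t$, either Theorem 1 gives linear growth, or Lemma 2 gives a formula $\varphi'$ that has the same size functions in $\mathbf{KMTS}$. So we may assume SIS. Fix $m\ge2$.

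There are $2^{\Theta(m^2)}$ KMTSs with $m$ states, and we first reduce this number. Let $M$ have at most $m$ states and prove $\varphi$, and let $h$ be its $m$-certificate from Proposition 2. Modify $M$ as follows:

- At each state $s$, keep only one must transition for each $\lozenge\psi$ with $h_s(\lozenge\psi)\neq\infty$, namely one that witnesses the inequality.
- Allow a may transition from $s$ to $t$ whenever $h_t(\psi)\le h_s(\Box\psi)$ for all subformulae $\Box\psi$.
- Make $s$ initial whenever $h_s(\varphi)\ne\infty$.

We have only removed must transitions and added may transitions and initial states. So the new KMTS abstracts everything that $M$ does. It still has the certificate $h$, so it proves $\varphi$. It is determined by its labels, by $h$, and by a bounded number of must successors per state. Hence there are only $N=2^{O(m\log m)}$ such KMTSs, say $M_1,\dots,M_N$.

Next, let $M$ be any KMTS that proves $\varphi$. By incompleteness, it fails to abstract some finite model of $\varphi$ with one initial state. Let $\Lambda$ be the powerset of the states of $M$. Let $F(\lambda,\mathcal U)$ contain $s$ if at least one of the following holds:

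- $L(s)\not\subseteq\lambda$;
- some member of $\mathcal U$ contains all may successors of $s$;
- some must successor of $s$ belongs to all members of $\mathcal U$.

This is an evaluator, and $\mathrm{val}(v)=\{s\mid v\not\le s\}$. By Lemma 1, $M$ fails to abstract a model of $\varphi$ that has one initial state and at most $c\,2^{|M|}$ states.

Apply this to each $M_i$ and take the disjoint union of the resulting structures. We obtain $\mathbf{size}(\varphi,Nc\,2^m)>m$, which gives the first bound. Apply it instead to the disjoint union of the $M_i$. We obtain $\mathbf{size}^1(\varphi,c\,2^{Nm})>m$, which gives the second. ∎

### 4.2 A formula that attains both bounds

Let $\Sigma$ consist of the bits $0$ and $1$ and two *separators*, $\flat$ and $\sharp$. We use propositions $x$ and $p_a$ for $a\in\Sigma$, and write $P=\bigwedge_a p_a$. Define
$$\begin{aligned}
\mathsf{Univ}&=\nu Z.\big(\lozenge\neg x\wedge\lozenge(x\wedge P\wedge Z)\big),\\
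\mathsf{Exit}_a&=\textstyle\bigwedge_{b\ne a}\lozenge(x\wedge p_b\wedge\mathsf{Univ}),\\
\mathsf{Base}&=\nu Z.\big(\lozenge(P\wedge\mathsf{Univ})\wedge\textstyle\bigwedge_a\lozenge(x\wedge P\wedge\mathsf{Exit}_a\wedge Z)\big),\\
\mathsf{Next}(\psi)&=\textstyle\bigwedge_a\lozenge(x\wedge p_a\wedge\psi),\\
\mathsf{Tok}&=\mu Y.\nu X.\big((\lozenge\neg x\wedge\mathsf{Next}(X))\vee\mathsf{Next}(Y)\big),\\
\varphi^\star&=\mathsf{Base}\wedge\lozenge(x\wedge\mathsf{Tok}).
\end{aligned}$$

This formula encodes a game. A model of $\mathsf{Base}$ is an automaton that reads letters and decides when to stop. An abstract proof of $\mathsf{Tok}$ is an automaton that reads the same letters and may be alert finitely often. The abstraction succeeds if, on some word, it is alert at the moment of stopping. A model can outwait any finite collection of such automata, but we shall see that it needs a great deal of memory to do so.

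Let $K$ be a finite structure. For each state $v\models\mathsf{Base}$ and each $a\in\Sigma$, fix a successor $v\cdot a$ that satisfies $x\wedge P\wedge\mathsf{Exit}_a\wedge\mathsf{Base}$. Extend this notation to words. A state is a *stop* if none of its successors satisfies $\neg x$. A nonempty word $w$ is *stopping* for $v$ if $v\cdot w$ is a stop and no shorter nonempty prefix of $w$ leads from $v$ to a stop.

**Definition 5.** A *token* is a complete deterministic automaton $(Q,q_0,\delta)$ over $\Sigma$ with a set of *alert* states, none of which lies on a cycle. It *catches* a state $v\models\mathsf{Base}$ if one of the following holds:

- there is a stopping word $wa$ for $v$, with $a\in\Sigma$, such that $\delta(q_0,w)$ is alert;
- some infinite word has no prefix that is stopping for $v$.

By a *must graph* we mean a KMTS that has all may transitions and contains an unlabelled state without must transitions. Every concrete state refines that state. The may clause can therefore be ignored when we check refinement of a must graph.

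**Lemma 3.** Suppose that $K\models\mathsf{Base}$ and every initial state of $K$ is caught by a token from a given set. If these tokens have $m$ states in total, then $K\models\varphi^\star$ and $\mathbf{minmodel}_{\mathbf{KMTS}}(\varphi^\star,K)=O(m)$.

**Proof.** We build a must graph. Its fixed part consists of:

- a state $o$ labelled $\neg x$;
- for each $\lambda$ among $P$, $x\wedge P$ and the $x\wedge p_b$, a state $u_\lambda$ labelled $\lambda$, with must successors $o$ and $u_{x\wedge P}$;
- for each $a\in\Sigma$, a state $e_a$ labelled $x\wedge P$, with must successors $u_P$, all $e_b$, and all $u_{x\wedge p_b}$ with $b\ne a$.

Under SIS, $u_\lambda$ satisfies $\lambda\wedge\mathsf{Univ}$, and $e_a$ satisfies $x\wedge P\wedge\mathsf{Exit}_a\wedge\mathsf{Base}$. Conversely, a concrete state that satisfies one of these formulae refines the corresponding abstract state.

For each token, add states $(q,a)\in Q\times\Sigma$. The state $(q,a)$ is labelled $x\wedge p_a$. Its must successors are all $(\delta(q,b),b)$, together with $o$ if $q$ is not alert. Also add an unlabelled initial state with must successors $u_P$, all $e_a$, and $(q_0,0)$.

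By induction on $k$, the state $(q,a)$ belongs to the $k$-th approximant of $\mathsf{Tok}$ if every path from $q$ contains fewer than $k$ alert states. So the must graph proves $\varphi^\star$.

It remains to show that it abstracts $K$; soundness then gives $K\models\varphi^\star$. Observe first that a concrete state satisfying $x\wedge p_a\wedge\mathsf{Univ}$ refines $(q,a)$ for every $q$. This follows coinductively from the definition of $\mathsf{Univ}$.

Let a token catch $v$ by means of the finite or infinite word $a_1a_2\cdots$. For $i\geq1$, relate $v_i=v\cdot a_1\cdots a_i$ to all states $(q,a)$ with $q=\delta(q_0,a_1\cdots a_{i-1})$. The label clause holds, since $v_i\models x\wedge P$. For the must clause there are two cases.

- If $v_i$ is not a stop, it has a successor that refines $o$. The must successors $(\delta(q,b),b)$ with $b\ne a_i$ are matched by the witnesses of $\mathsf{Exit}_{a_i}$. The one with $b=a_i$ is matched by $v_{i+1}$.
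- If $v_i$ is a stop, then $q$ is alert, so $o$ need not be matched. The witness of $\lozenge(P\wedge\mathsf{Univ})$ satisfies $x$, so it matches all $(\delta(q,b),b)$.

Hence $v_1\le(q_0,0)$, and $v$ refines the initial state added for this token. ∎

We now construct many different small tokens. Let $m=2^k$ with $k\ge2$, and let $A=\{0,1\}^k$. For a list $I=(y_1,\dots,y_\ell)$ of distinct elements of $A$, with $\ell\ge1$, and for $f:A\to A$, the *query* $z(I,f)$ is the word
$$y_1\,f(y_1)\ \flat\ y_2\,f(y_2)\ \flat\ \cdots\ \flat\ y_\ell\,f(y_\ell)\ \sharp .$$
It consists of $\ell$ entries of length $2k+1$, each ending in a separator.

For $0\le j<m$, the token $\mathit{Wait}_j$ waits until it has read $j$ separators. At that point it is in the first of a chain of $2k+1$ alert states. It traverses this chain regardless of the input and then enters a non-alert sink. While reading a query, it is alert after $i$ letters exactly when $\lfloor i/(2k+1)\rfloor=j$.

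The token $\mathit{Check}_{f,j}$ reads queries until it finds one whose entries all agree with $f$, and then behaves as $\mathit{Wait}_j$. It works as follows:

- It stores the bits of an argument $y$ as they arrive.
- When $y$ is complete, it stores $f(y)$ instead, and deletes these bits one at a time as they are matched.
- After a matched value, $\flat$ leads back to the initial state, and $\sharp$ leads to the initial state of $\mathit{Wait}_j$.
- An unexpected letter leads to an error state, which it leaves for the initial state at the next $\sharp$.

This takes at most $(m-1)+(2m-1)+1$ non-alert states in addition to those of $\mathit{Wait}_j$. So every token above has $O(m)$ states, whereas there are $m^m$ choices of $f$.

The next lemma is the core of the argument. A model that escapes many of these tokens can stop only after it has seen a repeated query, and this forces it to remember an arbitrary set of queries.

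**Lemma 4.** Let $|K|\le n$, let $v\models\mathsf{Base}$, and let $1\le\ell\le m$. Suppose that no $\mathit{Wait}_j$ with $j<\ell$ catches $v$. Let $\mathcal E_v$ be the set of functions $f$ such that no $\mathit{Check}_{f,j}$ with $j<\ell$ catches $v$. Then, for every list $I$ of length $\ell$, the set $Z=\{z(I,f)\mid f\in\mathcal E_v\}$ has at most $\log n$ elements.

**Proof.** Since $\mathit{Wait}_0$ does not catch $v$, every infinite word has a stopping prefix. Call a sequence $\sigma\in Z^*$ *live* if it has no prefix that is stopping for $v$. Call a state $u\models\mathsf{Base}$ *open* if no nonempty prefix of any $z\in Z$ leads from $u$ to a stop.

The state $v$ is open. Otherwise, some query in $Z$ would have a stopping prefix $wa$. Then $\mathit{Wait}_j$ would catch $v$, for $j=\lfloor|w|/(2k+1)\rfloor<\ell$. Similarly:

> $(*)$ If $\sigma z$ is live and the query $z$ does not occur in $\sigma$, then $v\cdot\sigma z$ is open.

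Indeed, let $z=z(I,f)$ with $f\in\mathcal E_v$. No query in $\sigma$ agrees with $f$, so each $\mathit{Check}_{f,j}$ enters $\mathit{Wait}_j$ exactly after $\sigma z$. If $v\cdot\sigma z$ were not open, there would be a stopping word $\sigma z\,wa$, with $wa$ a prefix of a query in $Z$. Then $\mathit{Check}_{f,j}$ would catch $v$, for $j=\lfloor|w|/(2k+1)\rfloor$. This contradicts $f\in\mathcal E_v$.

For $T\subseteq Z$, let $V_T$ be the set of open states of the form $v\cdot\sigma$, with $\sigma\in T^*$ live. It contains $v$. There is a state $u_T\in V_T$ such that $u_T\cdot z\notin V_T$ for all $z\in T$. For otherwise we could move from $v$ through open states forever, obtaining an infinite word without a stopping prefix.

We claim that $T\mapsto u_T$ is injective. Suppose that $u_T=u_{T'}=u$ and $z\in T\setminus T'$. Write $u=v\cdot\sigma=v\cdot\sigma'$, where $\sigma\in T^*$ and $\sigma'\in T'^*$ are live. Since $u$ is open, both $\sigma z$ and $\sigma'z$ are live. The query $z$ does not occur in $\sigma'$, so $u\cdot z$ is open by $(*)$. But then $\sigma z\in T^*$ shows that $u\cdot z\in V_T$, contrary to the choice of $u_T$.

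Hence $2^{|Z|}\le n$. ∎

**Proposition 4.** Every finite model of $\mathsf{Base}$ satisfies $\varphi^\star$. Moreover,
$$\mathbf{size}_{\mathbf{KMTS}}(\varphi^\star,n)=O\Big(\frac{\log n}{\log\log n}\Big)\qquad\text{and}\qquad\mathbf{size}^1_{\mathbf{KMTS}}(\varphi^\star,n)=O\Big(\frac{\log\log n}{\log\log\log n}\Big).$$

**Proof.** Let $K\models\mathsf{Base}$ have at most $n$ states.

Suppose first that $K$ has one initial state $v$. Let $m\ge4$ be the least power of two with $m^m>\log n$. Take $\ell=m$ and let $I$ list all of $A$, so that $z(I,f)$ determines $f$. Either some $\mathit{Wait}_j$ catches $v$, or Lemma 4 gives $|\mathcal E_v|\le\log n<m^m$. In the latter case some $\mathit{Check}_{f,j}$ catches $v$. Lemma 3 now yields an abstraction with $O(m)=O(\log\log n/\log\log\log n)$ states.

In the general case, let $m\ge4$ be the least power of two with $m^{m/2}>n$. Then $\log n\le m^2$. Take $\ell=4$ and partition $A$ into $m/4$ lists of length four. Let $v$ be an initial state caught by none of $\mathit{Wait}_0,\dots,\mathit{Wait}_3$. A function is determined by its queries on these lists, so Lemma 4 gives
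$$|\mathcal E_v|\le(\log n)^{m/4}\le m^{m/2}.$$
The union of these sets has at most $n\cdot m^{m/2}<m^m$ elements. Choose $f$ outside it. The eight tokens $\mathit{Wait}_j$ and $\mathit{Check}_{f,j}$, for $j<4$, together catch all initial states. By Lemma 3, $K$ satisfies $\varphi^\star$ and has an abstraction with $O(m)=O(\log n/\log\log n)$ states that proves it. ∎

**Proposition 5.** $\mathbf{KMTS}$ is not complete for $\varphi^\star$.

**Proof.** Let $M$ be a KMTS with $m$ states that proves $\varphi^\star$. We construct a model of $\varphi^\star$ that it does not abstract.

Let $Q$ be the set of states of $M$ in which $\mathsf{Tok}$ holds. Let $Y^0=\emptyset,Y^1,\dots$ be the approximants of $\mathsf{Tok}$, and let the *rank* of $s\in Q$ be the least $r$ with $s\in Y^r$. A state of rank $r$ satisfies $\lozenge\neg x\wedge\mathsf{Next}(Y^r)$ or $\mathsf{Next}(Y^{r-1})$. Call it *alert* if the former does not hold.

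For $s\in Q$ and $a\in\Sigma$, we can thus choose a must successor $\delta(s,a)\in Q$ whose label contains $x$ and $p_a$. We choose it so that its rank is at most that of $s$, and smaller if $s$ is alert. Every run of $\delta$ then visits alert states at most $m$ times.

Call a word $w$ *quiet* if $\delta(s,w)$ is non-alert for all $s\in Q$. Among the $m^2+1$ prefixes of any word of length $m^2$, at least one is quiet.

The structure $K$ contains a finite tree. Its nodes are the root $\epsilon$, which is initial, and the words $wa$ such that no proper prefix of $w$ is quiet. All propositions hold in these nodes. There are also the following auxiliary states, each with successors $\omega$ and $\bar\omega$:

- $\omega$, in which all propositions hold;
- $\bar\omega$, in which all propositions except $x$ hold;
- $\omega_b$ for $b\in\Sigma$, in which only $x$ and $p_b$ hold.

The successors of the tree nodes are as follows:

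- The root has the successors $\bar\omega$ and all $a\in\Sigma$.
- If $w$ is not quiet, then $wa$ has the successors $\bar\omega$, all $wab$, and all $\omega_b$ with $b\ne a$.
- If $w$ is quiet, then $wa$ has only the successor $\omega$.

All auxiliary states satisfy $\mathsf{Univ}$. The state $\omega$ satisfies every $\mathsf{Exit}_a$, and the node $wa$ satisfies $\mathsf{Exit}_a$. It follows that $\omega$ and all tree nodes satisfy $\mathsf{Base}$. By Proposition 4, $K\models\varphi^\star$.

Suppose that the root refines an initial state of $M$. That state has a must successor $s\in Q$ whose label contains $x$, so some node $a$ refines $s$.

Now let $wa$ refine $\delta(s,w)$, with $w$ not quiet. The must successor $\delta(s,wa)$ is refined by a successor of $wa$ that satisfies $x\wedge p_a$. This successor can only be some $wab$. Continuing in this way, we reach a node $wa$ that refines $\delta(s,w)$, with $w$ quiet.

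The state $\delta(s,w)$ is not alert, so it has a must successor whose label contains $\neg x$. The only successor of $wa$ is $\omega$, a contradiction. ∎

Theorem 3 and Propositions 4 and 5 together give our main result.

**Theorem 4.** Under SIS, both bounds of Theorem 3 are optimal. The box-free formula $\varphi^\star$ satisfies
$$\mathbf{size}_{\mathbf{KMTS}}(\varphi^\star,n)=\Theta\Big(\frac{\log n}{\log\log n}\Big)\qquad\text{and}\qquad\mathbf{size}^1_{\mathbf{KMTS}}(\varphi^\star,n)=\Theta\Big(\frac{\log\log n}{\log\log\log n}\Big).$$

By Theorem 2, $\mathbf{GTS}$ is complete for $\varphi^\star$. So this growth disappears once hypertransitions are allowed.

### 4.3 Slow growth under thorough semantics

The formula $\varphi^\star$ is equivalent to $\mathsf{Base}$ on Kripke Structures, so its growth also disappears under thorough semantics. One might therefore hope that $\mathbf{KMTS}^t$ has a linear gap, like $\mathbf{GTS}^t$. A different formula shows that it does not.

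**Theorem 5.** There is a μ-free and box-free formula $\varphi^\circ$ such that, in both $\mathbf{KMTS}$ and $\mathbf{KMTS}^t$,
$$\mathbf{size}^1(\varphi^\circ,n)=\Theta(\log n)\qquad\text{and}\qquad\mathbf{size}(\varphi^\circ,n)=O(\log^6n).$$

**Proof.** We use the propositions $x,t,a,b$, and now write $P=t\wedge a\wedge b$. Put $\varphi^\circ=N_3\vee\mathsf{Path}$, where
$$\begin{aligned}
U&=\nu Z.\big(\lozenge(\neg x\wedge P)\wedge\lozenge(x\wedge P\wedge Z)\big),\\
\mathsf{Side}&=\lozenge(t\wedge U)\wedge\lozenge(a\wedge U)\wedge\lozenge(b\wedge U),\\
\mathsf{Path}&=\nu Z.\big(\mathsf{Side}\wedge(\lozenge(a\wedge\neg x)\vee\lozenge(b\wedge\neg x))\wedge\lozenge(x\wedge t\wedge Z)\big),\\
N_0&=\nu Z.\big(\lozenge(t\wedge\neg x)\wedge\lozenge(x\wedge Z)\big),\\
N_{j+1}&=\nu Z.\big(\lozenge(t\wedge\neg x)\wedge\lozenge(x\wedge Z)\wedge\lozenge(x\wedge t\wedge N_j)\big).
\end{aligned}$$
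Note that $U$ implies $\mathsf{Path}$ and all $N_j$. For $q\in\{t,a,b\}$, call a state *$q$-marked* if no successor satisfies $q\wedge\neg x$. A $q$-marked state that satisfies $\mathsf{Side}$ has a successor satisfying $q\wedge x\wedge U$.

*Upper bounds, under SIS.* The formula $N_3$ has no disjunctions. As with $\mathsf{Base}$, one fixed must graph proves it and abstracts all its models.

So let $v_0\models\mathsf{Path}\wedge\neg N_3$ in a structure with $n$ states. For each state satisfying $\mathsf{Path}$, fix a successor satisfying $x\wedge t\wedge\mathsf{Path}$. This defines a path $v_0,v_1,\dots$. The path contains a $t$-marked state, since otherwise it would itself witness $N_3$. Let $v_T$ be the first one. Then $T<n$.

Call a state *marked* if it is $a$-marked or $b$-marked. We claim that $v_i\models N_j$ if at least $j+1$ of $v_i,\dots,v_{T-1}$ are marked. This follows by downward induction on $i$. If $v_i$ is unmarked, then $v_{i+1}$ witnesses the diamonds containing $N_j$ and $N_{j-1}$. If $v_i$ is marked, a successor satisfying $x\wedge U$ witnesses the first, and $v_{i+1}$ witnesses the second. (The second is absent for $j=0$.)

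Hence at most four of $v_0,\dots,v_T$ are marked. By $\mathsf{Path}$, none is both $a$-marked and $b$-marked. The product of the differences of their indices is less than $n^6$. By Chebyshev's estimate, some prime $p=O(\log n)$ does not divide it. So there is a colouring $\gamma:\mathbb Z_p\to\{a,b\}$, using $b$ at most four times, such that no $v_i$ with $i\le T$ is $\gamma(i\bmod p)$-marked.

Take a must graph with a cycle $s_0,\dots,s_{p-1}$ of states labelled $x\wedge t$. Give $s_i$ a further must successor labelled $\gamma(i)\wedge\neg x$, and must successors in a fixed graph that witness $\mathsf{Side}$. The initial state is an unlabelled copy of $s_0$. This graph proves $\mathsf{Path}$.

Every concrete state satisfying $x\wedge t\wedge U$ refines all $s_i$, and $v_T$ has such a successor. Working backwards along the path, we see that $v_0$ refines the initial state. This gives $\mathbf{size}^1=O(\log n)$. The union of these graphs, over all primes and colourings considered, has $O(\log^6n)$ states.

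*Lower bound, under thorough semantics.* Let $M$ have at most $m$ states and prove $\varphi^\circ$. Say that $v$ *simulates* $s$ if they are related by a relation that satisfies the label and must clauses.

If $v$ simulates an initial state $s$, then $v\models\varphi^\circ$. To see this, form the structure of all pairs $(u,s')$ in which $u$ simulates $s'$. It takes its labels from $u$, and its transitions pair a concrete transition with a must transition. The state $(v,s)$ refines $s$, so it satisfies $\varphi^\circ$. The first projection preserves labels and transitions, and hence box-free formulae.

Put $D=2m^2\,\mathrm{lcm}(1,\dots,m)=2^{O(m)}$ and $T=4D$. For $\kappa\subseteq\{0,\dots,T-1\}\times\{a,b\}$, let $K_\kappa$ contain a path $v_0,\dots,v_T$ on which exactly $x$ and $t$ hold. The state $v_0$ is initial. Each $v_i$ has four *side successors*, in which exactly the following propositions hold:

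- $a$, together with $x$ if $(i,a)\in\kappa$;
- $b$, together with $x$ if $(i,b)\in\kappa$;
- $t$, together with $x$ if $i=T$;
- none.

Each side successor has transitions to all states of a complete graph, with loops, in which every label occurs once. So a side successor simulates $s$ exactly when its label contains $L(s)$.

The argument is modelled on the standard lower bound for colouring shift graphs. Let
$$\kappa_1=\{(D,a),(2D,b)\},\qquad\kappa_2=\{(2D,a),(3D,b)\},\qquad\kappa_3=\kappa_1\cup\kappa_2.$$
The structure $K_{\kappa_1}$ satisfies $\mathsf{Path}$. The structure $K_{\kappa_3}$ does not, because $v_{2D}$ has both marks. Nor does it satisfy $N_3$. Along its path, an obligation $N_j$ passes on unchanged at unmarked states, and becomes $N_{j-1}$ at each of the three marked states. So $v_T$ would satisfy $N_0$, although it is $t$-marked.

Let $S_r(i)$ be the set of states of $M$ simulated by $v_i$ in $K_{\kappa_r}$. We prove two claims.

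*First, $S_1(0)=S_2(0)$.* At every unmarked position $i<T$ we have $S_r(i)=\Phi(S_r(i+1))$, for one fixed map $\Phi$. Consider the graph of those must transitions whose targets are simulated by no side successor of such a position. A state lies outside $\Phi^k(S)$ if and only if, in this graph, it reaches one of the following:

- in fewer than $k$ steps, a state whose label is not contained in the label of the path;
- in exactly $k$ steps, a state outside $S$.

The powers of a Boolean matrix of order at most $m$ are periodic from exponent $m^2$ on, with a period dividing $\mathrm{lcm}(1,\dots,m)$ [11]. So $\Phi^{k+D}=\Phi^k$ for $k\ge D-1$. The unmarked stretches have lengths $D$, $D-1$, $2D-1$ for $\kappa_1$, and $2D$, $D-1$, $D-1$ for $\kappa_2$. The claim follows.

*Second, $S_1(i)\cap S_2(i)\subseteq S_3(i)$.* We use downward induction on $i$. Let $s'$ be a must successor of a state in the intersection. If $v_{i+1}$ simulates $s'$ in both structures, the induction hypothesis applies.

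Otherwise, a side successor simulates $s'$ in one of the two structures. It also does so in $K_{\kappa_3}$, unless $\neg x\in L(s')$ and the other structure makes $x$ true in this side successor. In that case, $s'$ is simulated in the other structure by a different side successor. No two side successors share any of $t,a,b$, so $L(s')$ has no positive literal. The fourth side successor then simulates $s'$.

If $K_{\kappa_1}\le M$, the two claims show that $v_0$ simulates an initial state of $M$ in $K_{\kappa_3}$. This contradicts $K_{\kappa_3}\not\models\varphi^\circ$. Since $K_{\kappa_1}$ has $2^{O(m)}$ states and depends only on $m$, we obtain $\mathbf{size}^1_{\mathbf{KMTS}^t}(\varphi^\circ,n)=\Omega(\log n)$. ∎

## 5 Conclusions and future work

Incompleteness always shows on finite systems, at a rate that depends on the formalism. With hypertransitions, it forces abstractions of size $n^{\Omega(1)}$, and of linear size under thorough semantics. Without them, and under inductive semantics, the slowest possible rate is exactly $\log n/\log\log n$. With one initial state it is exactly $\log\log n/\log\log\log n$. The number of initial states, which in [7] affects the existence of a finite abstraction, thus also affects its size, by an exponential.

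We have not determined the optimal thresholds for KMTSs under thorough semantics. For one initial state, the answer lies between $\log\log n/\log\log\log n$ and $\log n$. The same range is open under inductive semantics for μ-free formulae, since our optimal example uses one least fixpoint. It would also be interesting to know which rates occur above the thresholds.
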